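# The Sample Complexity of Smooth Regression Trees with One-Step Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth regression tree chooses each action by blending a leaf value with an auto-regressive prediction, and it may split on its own previous action. We ask how many demonstrations are needed to learn such a policy, and we answer the question for scalar actions and one step of memory. For trees or ensembles with $k\ge13$ leaves in total, real-valued parameters, smoothing weight $w>0$ and horizon $T\ge6$, the pseudo-dimension of the roll-out loss is

$$k\cdot\min\{k(1+w),\ \sqrt{kT},\ T\}$$

up to polylogarithmic factors. When $1+w\le T$, this is also the number of demonstrations needed for a small constant excess loss in the agnostic setting. Thus a fixed smoothing weight removes all polynomial dependence on the horizon, even though the policies are discontinuous and need not forget their past. Heavier smoothing makes learning harder, until the cost saturates at the square root of the horizon.

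## 1 Introduction

An automated camera should follow a game accurately and without jitter. Le, Yue and Carr [1] proposed the *smooth regression tree* for such imitation tasks, and the approach was developed further in [2]. The tree proposes an action, an auto-regressor proposes another, and the policy takes their weighted average. Past actions are among the features that the tree can split on, so the policy can react to its own mistakes.

The analysis in [1] bounds policy improvement independently of the horizon. It assumes that the policy is a contraction in the previous action, which fails for a tree that jumps at an action threshold. For example, a two-leaf tree that outputs the sign of the previous action remembers that sign forever. More generally, an arbitrarily small change in one leaf can flip a comparison and alter the rest of the trajectory.

In this paper, we ask what this feedback costs in data. A roll-out can follow exponentially many paths through the tree, which suggests a cost linear in the horizon. Between jumps the dynamics contract, which suggests no cost at all. The answer is governed by the smoothing weight, and its worst case lies halfway between these two guesses.

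## 2 Problem Setup

A demonstration consists of contexts $x_1,\dots,x_T\in\mathbb R^p$ and expert actions $y_1^*,\dots,y_T^*\in[-1,1]$. A policy $\pi$ is rolled out by setting $y_0=0$ and $y_t=\pi(x_t,y_{t-1})$. As in the analysis of [1, Appendix B], the state contains one past action.

Fix a smoothing weight $w>0$. The prediction rule of [1, Appendix A.3] is

$$\pi(x,y)=\frac{g(x,y)+w\,c\,y}{1+w}. \tag{1}$$

Here $c\in[-1,1]$ is the auto-regressive coefficient. The function $g$ is a regression tree with leaf values in $[-1,1]$, and each of its splits compares one coordinate of $(x,y)$ with a real threshold.

Let $\Pi$ be the class of convex combinations of policies (1) whose trees have at most $k$ leaves in total. Everything except $w$ is learned. Within this leaf budget, $\Pi$ contains single trees, forests, and the interpolated policies of [1, Algorithm 1]. All roll-outs stay in $[-1,1]$.

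The *roll-out loss* of $\pi$ on a demonstration is

$$\frac1T\sum_{t=1}^T\ell(y_t-y_t^*),\qquad \ell(e)=|e|\ \text{ or }\ \ell(e)=e^2 .$$

The *pseudo-dimension* $\operatorname{Pdim}(\Pi)$ is the largest $n$ with the following property. There are $n$ demonstrations and $n$ real levels such that every pattern of losses above and below those levels is realized by some $\pi\in\Pi$.

In the agnostic learning problem, we observe $n$ independent demonstrations from an unknown distribution. Let $L(\pi)$ be the expected roll-out loss. The *minimax excess loss* is

$$\mathcal E_n=\inf_{\text{learner}}\ \sup_{\text{distribution}}\ \Big(\mathbb E\,L(\widehat\pi)-\inf_{\pi\in\Pi}L(\pi)\Big).$$

The learner may return any randomized map from context sequences to action sequences. The virtual expert feedback of [1] is computed from the demonstrations, so learners that use it are covered.

Throughout, we write

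$$H=1+w,\qquad B=\min\{kH,\sqrt{kT},T\},\qquad \Lambda=\log(3kpT).$$

The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

## 3 Our Contributions

We prove that $\operatorname{Pdim}(\Pi)$ is $kB$ up to a factor $O(\Lambda^4)$. This improves on previous work in the following ways.

- **A sublinear upper bound.** Counting all computation paths, as in Goldberg and Jerrum [3], gives $\widetilde O(kT)$. Koiran and Sontag [4] showed that growth linear in $T$ does occur for piecewise polynomial recurrent networks. For $k\le T$, we obtain $\widetilde O(k^{3/2}\sqrt T)$ whatever the smoothing weight.
- **No continuity assumption.** Horizon-free arguments for stable recurrent models rely on forgetting [5], which fails here. We nevertheless obtain $\widetilde O(k^2H)$. Recent horizon-free results for imitation learning [6, 7] measure the policy class by its cardinality or by a cover. They leave open how large a class of discontinuous real-valued policies effectively is.
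- **A matching lower bound.** Logarithmic growth in $T$ is known for recurrent threshold networks [4] and for $(s,S)$ inventory policies [8]. Smooth trees with a constant number of leaves can reach $\sqrt T$. One tree suffices, with a scalar context and with no action split other than a sign test.

Our proofs use several known ideas: the rank of a decision tree [9], Goemans' lemma on geometrically decreasing integer combinations [10], successive refinement of a parameter space [11], and bit extraction [4, 11]. The new steps are a bound on the branching of a driven piecewise contraction, a doubling argument that transfers this bound to the whole class, and a way to extract bits without ever amplifying the state.

## 4 Approach

### 4.1 Counting Roll-outs

The *itinerary* of a roll-out records where each action falls among the tree's action thresholds. Our task is to count itineraries.

First fix the policy and vary the starting action. Each informative comparison cuts the interval of possible starting actions. If two cuts occur $m$ steps apart, their distance is determined by a short expression in the policy's parameters. Such expressions can take only $\widetilde O(km)$ different orders of magnitude. Along a branch on which the interval keeps halving, there are therefore only $\widetilde O(km)$ fast pairs of cuts and at most $T/m$ slow pairs. Balancing these gives $\sqrt{kT}$. Contraction uses up orders of magnitude between cuts, and this gives the second bound $kH$.

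Next let the policy vary. We partition the parameter space so that all policies in a cell have the same possible itineraries on blocks of length $1$, then $2$, then $4$, and so on. Within a cell, the candidates for a block are concatenations of itineraries already known to be possible on its halves. There are few of these, so each refinement is cheap.

The lower bound reverses the first argument. One leaf stores many bits, and the roll-out reads them by repeated subtraction. The state cannot be magnified, so the subtracted amounts must shrink. The tree produces these small amounts through cancellation over $m$ consecutive steps.

### 4.2 Theoretical Guarantee

The following statements hold for both losses. Proofs are in the appendix.

**Theorem 4.1 (Capacity).** *For all $k,p,T\ge1$ and $w>0$,*

$$\operatorname{Pdim}(\Pi)\le C\,kB\,\Lambda^4 .$$

*If $k\ge13$ and $T\ge6$, then $\operatorname{Pdim}(\Pi)\ge c_0\,kB$. The lower bound holds already for single trees and $p=1$.*

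**Theorem 4.2 (Sample Complexity).** *Minimizing the empirical roll-out loss over $\Pi$, to within $1/n$, gives*

$$\mathcal E_n\le C\sqrt{kB\Lambda^4/n}.$$

*If $k\ge13$, $T\ge6$ and $1+w\le T$, then*

$$\mathcal E_n\ge c_0\min\{1,\sqrt{kB/n}\}\quad\text{for the absolute loss},$$

$$\mathcal E_n\ge c_0\min\{1,kB/n\}\quad\text{for the squared loss}.$$

For the absolute loss, this determines the minimax rate in all parameters up to logarithms. For the squared loss, it determines the sample complexity at any sufficiently small constant accuracy.

## 5 Discussion

For $13\le k\le T$, the results give the following picture, up to logarithmic factors.

| Policy class | Pseudo-dimension |
|---|---|
| No splits on the previous action | at most $k$ |
| Action splits, $1+w\le\sqrt{T/k}$ | $k^2(1+w)$ |
| Action splits, $1+w\ge\sqrt{T/k}$ | $k^{3/2}\sqrt T$ |

The first row is proved at the end of Appendix B. Although $w$ enters the training objective of [1] as a regularization weight, raising it increases the worst-case capacity of the closed-loop class.

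The upper bound is statistical, and it does not provide an efficient minimizer. We have not proved it for several past actions or for vector actions, although the lower bounds carry over to any such class that contains ours. The lower bounds use leaf values of high precision, as they must: trees whose parameters have $b$ bits have pseudo-dimension $O(k(b+\Lambda))$. They do not cover fresh queries to a live expert.

## A A Smooth Tree That Reads Its Own Leaves

This appendix proves the lower bounds. Assume $k\ge13$ and $T\ge6$, and set

$$K=\Big\lfloor\frac{k-6}{7}\Big\rfloor,\qquad K'=\min\Big\{K,\Big\lfloor\frac T6\Big\rfloor\Big\},\qquad m=\Big\lfloor\min\Big\{H,\sqrt{\frac{T}{6K'}}\Big\}\Big\rfloor .$$

All three are at least $1$. Put $M=m+2$ and $R=K'\lceil m/6\rceil$. Then

$$RM\le3K'm^2\le T/2,\qquad KR\ge c_0\,kB. \tag{2}$$

The second inequality follows from $K\ge c_0k$, $K'\ge c_0\min\{k,T\}$ and $R\ge K'm/6$.

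Choose $c\in(0,1]$ so that $\theta=wc/H$ is rational. For rational $w$ we may take $c=1$. Otherwise take $c$ close enough to $1$ that the following two properties, which hold strictly at $c=1$, are preserved.

- If $m\ge2$, then $\theta^M\ge2^{-5}$. Indeed, $w\ge1$ in this case, and $(w/H)^{w+3}\ge1/(8e)$.
- If $H\le T$, then $H^{-1}\sum_{i<j}\theta^i\ge1/5$ for all $j\ge T/4$. At $c=1$ this sum is at least $1-e^{-1/4}$.

In terms of $u_t=Hy_t$, the roll-out is $u_t=\theta u_{t-1}+g(x_t,y_{t-1})$.

### A.1 Small Numbers from Short Words

Call a polynomial of degree less than $m$ with coefficients in $\{-1,0,1\}$ a *word*.

**Lemma A.1.** *There are $\lceil m/6\rceil$ words whose values at $\theta$ are positive, each value being at most $\theta^M/2$ times the preceding one.*

*Proof.* By the rational root theorem, no nonzero word vanishes at $\theta\in(0,1)$. Hence the $2^m$ sums $\sum_{i<m}e_i\theta^i$ with $e_i\in\{0,1\}$ are distinct.

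Record the diameter of this set. Split its convex hull at the midpoint, keep a side containing at least half of the points, and repeat. We obtain $m$ positive diameters, each at most half of the preceding one. Each is a difference of two sums, and hence the value of a word. Keep every sixth diameter, starting with the first. If more than one is kept, successive ratios are at most $2^{-6}\le\theta^M/2$. ∎

### A.2 The Tree

The context is a real number that encodes one of finitely many instructions. The tree first identifies the instruction. Except for Load, it then tests the sign $s\in\{-1,1\}$ of the previous action.

| Instruction | Leaf value |
|---|---|
| Load$(\kappa)$, for $\kappa\le K$ | $v_\kappa$ |
| Read | $s\mu$ |
| Add$(j,e)$, for $j\le K'$ and $e\in\{-1,0,1\}$ | $s(1-\theta)\mu-se\epsilon_j$ |
| Clear | $-s\theta\mu$ |
| Latch | $sA$ |

Here $A\in(0,1]$ and $\mu\in(0,1/2]$. The tree has at most $7K+6\le k$ leaves.

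Think of $z$ as data and of $s\mu$ as a stored sign. As long as $|z|<\mu$, the instructions act on $u$ as follows:

$$\begin{aligned}
\text{Read:}&\quad z\ \mapsto\ s\mu+\theta z,\quad\text{where }s=\operatorname{sign}z,\\
\text{Add}(j,e):&\quad s\mu+z\ \mapsto\ s\mu+(\theta z-se\epsilon_j),\\
\text{Clear:}&\quad s\mu+z\ \mapsto\ \theta z.
\end{aligned}$$

A *round* with scale $j$ and word $P$ consists of Read, then $m$ instructions Add$(j,\cdot)$, then Clear. The Add instructions supply the coefficients of $P$, from degree $m-1$ down to degree $0$. A round lasts $M$ steps and maps

$$z\ \mapsto\ \theta^Mz-\operatorname{sign}(z)\,\theta\epsilon_jP(\theta). \tag{3}$$

List all $R$ pairs consisting of a scale and a word from Lemma A.1, ordered first by scale and then by word. Write them as $(j_r,P_r)$, and define

$$\gamma_r=\theta^{1-Mr}\epsilon_{j_r}P_r(\theta).$$

Within one scale, Lemma A.1 gives $\gamma_{r+1}\le\gamma_r/2$. Choose the positive numbers $\epsilon_j$ to decrease fast enough that this also holds when the scale changes.

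Given arbitrary signs $s_{\kappa,r}$ for $\kappa\le K$ and $r\le R$, store them in the leaves

$$v_\kappa=\sum_{r=1}^Rs_{\kappa,r}\gamma_r .$$

Finally, multiply all the $\epsilon_j$ by a common small constant. This ensures that the data always satisfy $|z|<\mu$ and that all leaf values lie in $[-1,1]$.

Let $X^{\kappa,r}$ be the context sequence consisting of Load$(\kappa)$, then rounds $1,\dots,r-1$, then Latch until time $T$. By (2), at most $T/2$ steps precede the first Latch. Define $\varphi^{\kappa,r}_t=0$ on those steps, and $\varphi^{\kappa,r}_t=H^{-1}\sum_{i<j}\theta^i$ on the $j$-th Latch step. These sequences do not depend on the stored signs or on $\mu$.

**Lemma A.2.** *On $X^{\kappa,r}$, the roll-out satisfies $|y_t-As_{\kappa,r}\varphi_t^{\kappa,r}|\le2\mu$ for all $t$.*

*Proof.* We claim that after Load and $r-1$ rounds,

$$u=\theta^{M(r-1)}\sum_{r'\ge r}s_{\kappa,r'}\gamma_{r'} .$$

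This holds for $r=1$. Since $\gamma_r>\sum_{r'>r}\gamma_{r'}$, the displayed quantity has sign $s_{\kappa,r}$. By (3), the next round removes exactly its first term, which proves the claim by induction.

Before the first Latch we have $|y_t|\le|u_t|\le2\mu$. Each Latch step preserves the sign and adds $As_{\kappa,r}$ to $\theta u$. The contribution of the state before the first Latch only shrinks. ∎

### A.3 Proof of the Lower Bounds

**Theorem 4.1.** Use the $KR$ sequences $X^{\kappa,r}$ with targets $y^*_t=1$, and take $A=1$. Each $\varphi^{\kappa,r}$ takes values in $[0,1]$ and is not identically zero. For small $\mu$, Lemma A.2 therefore separates the losses with $s_{\kappa,r}=1$ from those with $s_{\kappa,r}=-1$ by a fixed level. The signs are arbitrary, so $\operatorname{Pdim}(\Pi)\ge KR\ge c_0kB$. ∎

**Theorem 4.2.** We use Assouad's method. Put $D=KR$, and index the sequences and signs by $i\le D$. Since $H\le T$, we have $\varphi^i_t\ge1/5$ for all $t>3T/4$.

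Let $\alpha=\frac14\min\{1,\sqrt{D/n}\}$. To generate a demonstration, draw $i$ uniformly, use the contexts $X^i$, and set $y^*_t=\xi\varphi^i_t$. The random sign $\xi$ equals $s_i$ with probability $(1+\alpha)/2$.

For the absolute loss, the best possible prediction is $s_i\varphi^i_t$. A prediction with $s_iy_t\le0$ has excess loss at least $\alpha\varphi^i_t$ at that step. For the squared loss, the best prediction is $\alpha s_i\varphi^i_t$, and the corresponding excess is at least $(\alpha\varphi^i_t)^2$. By Lemma A.2 with $A=1$ or $A=\alpha$, policies in $\Pi$ approach these best predictions as $\mu\to0$.

Flipping $s_i$ changes the law of the sample by Kullback–Leibler divergence

$$\frac nD\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}{D}\le\frac14 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. Now draw all the signs uniformly. For every learner and every $i$ and $t$, its action on $X^i$ satisfies $\Pr(s_iy_t\le0)\ge1/4$.

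Averaging over $i$ and $t$ gives excess loss at least $\alpha/80$ for the absolute loss and $\alpha^2/400$ for the squared loss. Some choice of signs attains at least this average. Together with (2), this proves both bounds. ∎

## B Theoretical Analysis

This appendix proves the upper bounds. We use the following form of Warren's theorem [3].

**Sign-pattern bound.** *Any $m\ge1$ real polynomials of degree at most $\delta\ge1$ in $d$ variables realize at most $(8e\delta m)^d$ sign vectors in $\{-,0,+\}^m$.*

Fix $n$ context sequences. The *skeleton* of a policy consists of the shapes of its trees, the coordinate used at each split, the outcomes of all context splits on the $nT$ contexts, and an ordering of its action splits by threshold.

There are at most $2^{2k+1}$ shapes, at most $p(nT+1)+1$ choices per split, and at most $k^k$ orderings. So the number of skeletons is at most

$$\exp\big(Ck(\Lambda+\log n)\big). \tag{4}$$

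Fix a skeleton. Write its action thresholds as $b_1\le\dots\le b_q$, with $q<k$, and let $\sigma(y)=\#\{j:y>b_j\}$. Absorb the mixture weights and the factor $1/H$ into the leaf values $v_1,\dots,v_k$. The roll-out becomes

$$y_t=\theta y_{t-1}+V_t,\qquad|\theta|\le1-1/H. \tag{5}$$

Here $V_t$ is a sum of distinct leaf values. Which leaves occur is determined by the skeleton, the sequence, the time $t$ and $\sigma(y_{t-1})$. The remaining parameter vector $\omega=(\theta,v,b)$ has at most $2k$ coordinates.

Consider a block of $T'\le T$ consecutive steps in one sequence, with time renumbered from the start of the block. For an entering action $y_0=z\in\mathbb R$, its *itinerary* is $(\sigma(y_0),\dots,\sigma(y_{T'-1}))$.

### B.1 Itineraries of One Policy

A *halving sequence* is a finite sequence of positive numbers, each at most half of the preceding one. The next lemma is a version of Goemans' lemma [10].

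**Lemma B.1.** *Let $\zeta\in\mathbb R^d$. A halving sequence of numbers $|\langle a,\zeta\rangle|$, with $a\in\{-1,0,1\}^d$, has length at most $Cd\log(2d)$.*

*Proof.* Let the length be $r$, and change signs so that all inner products are positive. Their $2^r$ subset sums are distinct. The corresponding sums of vectors lie in $\{-r,\dots,r\}^d$. Hence $2^r\le(2r+1)^d$, which gives the bound. ∎

A *form of degree $m$* is a combination, with coefficients in $\{-1,0,1\}$, of the numbers $\theta^iv_l$ and $\theta^ib_j$ for $0\le i\le m$. There are at most $2k(m+1)$ such numbers. For $1\le m\le3T$, Lemma B.1 therefore gives:

$$\text{a halving sequence of absolute values of forms of degree }m\text{ has length at most }Ckm\Lambda. \tag{6}$$

**Lemma B.2.** *For fixed $\omega$ and a fixed block, the number of itineraries as $z$ ranges over $\mathbb R$ is at most $N=\exp(CB\Lambda^3)$.*

*Proof.* There are at most $k^T$ itineraries, which proves the lemma when $k>T$. If $\theta=0$, the value $\sigma(z)$ determines the itinerary. So assume $k\le T$ and $\theta\ne0$. In this case $B=\min\{kH,\sqrt{kT}\}$.

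*Step 1: reduction to rank.* Ask the questions "is $y_t>b_j$?" in order of $t$ and then $j$. The answer sequences that occur form a tree of depth at most $kT$, with one leaf per itinerary.

Each node corresponds to an interval of entering actions $z$. On that interval, the action being tested is $\theta^tz$ plus a constant. If the node has two children, their intervals lie on opposite sides of a *cut point*, at which this affine function equals $b_j$.

Give leaves rank $0$. An internal node has the largest rank among its children, plus one if it has two children of equal rank. A tree of depth at most $h$ and rank at most $\rho$ has at most

$$\sum_{i\le\rho}\binom hi\le(h+1)^\rho$$

leaves, by induction on $h$ [9]. It suffices to show that the root has rank $\rho\le CB\Lambda^2$.

*Step 2: a branch with halving intervals.* At or below any node of rank $\rho'\ge1$, there is a node with two children of rank $\rho'-1$. We find it by following children of rank $\rho'$ for as long as possible.

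Start from a node of rank $\rho'\ge3$. Find such a branching node, and call its cut point $a$. In its left and right subtrees, find nodes with two children of rank $\rho'-2$. Call their cut points $a^-$ and $a^+$.

The right child at $a^-$ has its interval inside $[a^-,a]$. The left child at $a^+$ has its interval inside $[a,a^+]$. Choose the shorter of these two brackets, and move to the corresponding child. That child has rank at least $1$, so the bracket has positive length. The bracket is at most half as long as the interval of the starting node.

Beginning at the root, we can do this $r=\max\{0,\lfloor(\rho-1)/2\rfloor\}$ times. The bracket lengths $d_1,\dots,d_r$ form a halving sequence. Let $t_i\le t_i'$ be the times of the two questions that define bracket $i$, and put $m_i=t_i'-t_i$. All these questions lie on one branch, so

$$t_i'\le t_{i+1},\qquad\sum_im_i\le T.$$

*Step 3: each bracket is measured by a short form.* Let $a$ and $a'$ be the two cut points of bracket $i$, with thresholds $b_j$ and $b_{j'}$. Along the chosen branch, (5) gives the following identity between affine functions of $z$:

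$$y_{t_i'}=\theta^{m_i}y_{t_i}+\sum_{l<m_i}\theta^lV_{t_i'-l}.$$

The function $y_{t_i}$ has slope $\theta^{t_i}$ and equals $b_j$ at $a$. The function $y_{t_i'}$ equals $b_{j'}$ at $a'$. Hence

$$\theta^{t_i'}(a'-a)=b_{j'}-\theta^{m_i}b_j-\sum_{l<m_i}\theta^lV_{t_i'-l}.$$

Thus $\lambda_i=|\theta|^{t_i'}d_i$ is positive and is the absolute value of a form of degree $m_i$. Since $t_{i+1}'-t_i'\ge m_{i+1}$ and $|\theta|\le1$,

$$\lambda_{i+1}\le\tfrac12|\theta|^{m_{i+1}}\lambda_i. \tag{7}$$

*Step 4: the bound $\sqrt{kT}$.* Put $m=\lceil\sqrt{T/k}\rceil$. By (6) and (7), at most $Ckm\Lambda$ indices have $m_i\le m$. At most $T/m$ indices have $m_i>m$. Therefore

$$r\le C\sqrt{kT}\,\Lambda .$$

*Step 5: the bound $kH$.* We may assume $H\le T$, since otherwise Step 4 is stronger. Put $h=\lceil H\rceil$, so that $|\theta|^h\le1/2$. By (6), at most $Ckh\Lambda$ indices have $m_i\le h$.

Now let $m=2^lh<T$, and consider the indices with $m<m_i\le2m$. For each of them in order, list the numbers

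$$\lambda_i,\quad|\theta|^h\lambda_i,\quad|\theta|^{2h}\lambda_i,\quad\dots,\quad|\theta|^m\lambda_i .$$

All are absolute values of forms of degree $3m$. If $i'$ is the next such index, (7) gives $\lambda_{i'}\le\frac12|\theta|^m\lambda_i$. The concatenated list is therefore a halving sequence.

Each index contributes more than $m/h$ terms, so by (6) there are at most $Ckh\Lambda$ such indices. There are at most $C\Lambda$ values of $l$. Hence

$$r\le CkH\Lambda^2 .$$

Steps 4 and 5 give $\rho\le2r+2\le CB\Lambda^2$, as required. ∎

### B.2 Itineraries of All Policies

**Lemma B.3.** *For a fixed skeleton, the admissible parameters $\omega$ can be partitioned into at most*

$$\exp\big(CkB\Lambda^4+Ck\Lambda\log n\big)$$

*cells, on each of which the itineraries of all $n$ roll-outs from $y_0=0$ are constant.*

*Proof.* At level $l=0,\dots,\lceil\log_2T\rceil$, divide each sequence into consecutive blocks of length $2^l$, allowing a shorter last block. We construct successively finer partitions with the following property. On every cell at level $l$, and for every block at that level, neither the set of possible itineraries nor the itinerary from $z=0$ depends on $\omega$.

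Consider a cell from level $l-1$ and a block at level $l$. The block consists of one or two blocks from level $l-1$. Their sets of possible itineraries are constant on the cell, and each has size at most $N$ by Lemma B.2. Concatenating them gives at most $N^2$ *candidates*. These include every itinerary of the block for every $\omega$ in the cell. At level $0$, start with the whole parameter set and use the $q+1$ possible values of $\sigma$ as candidates. We may assume $q+1\le N^2$.

Fix a candidate $(\sigma_0,\sigma_1,\dots)$. Following it gives

$$y_t=\theta^tz+Q_t(\omega),$$

where $Q_t$ is a polynomial of degree at most $T$. The entering action $z$ realizes the candidate exactly when

$$b_{\sigma_t}<\theta^tz+Q_t(\omega)\le b_{\sigma_t+1}\qquad\text{for all }t,$$

with $b_0=-\infty$ and $b_{q+1}=\infty$. This is a system of at most $2T$ strict or weak inequalities on expressions $\alpha_i(\omega)z+\beta_i(\omega)$.

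The signs of the polynomials

$$\alpha_i,\qquad\beta_i,\qquad\alpha_i\beta_j-\alpha_j\beta_i$$

determine whether the system has a solution. Indeed, they decide the constraints with $\alpha_i=0$, and they determine the directions and the order of the endpoints of all remaining half-lines. They also determine whether $z=0$ is a solution. There are at most $8T^2$ such polynomials, each of degree at most $2T$.

Refine the cell by the signs of these polynomials, over all candidates and all of the at most $nT$ blocks. The sign-pattern bound gives at most

$$\big(128e\,nT^4N^2\big)^{2k}$$

subcells, and each has the required property. There are at most $C\Lambda$ levels, so multiplying these bounds gives the stated count. At the last level, each block is a whole sequence. ∎

### B.3 Proof of the Upper Bounds

**Theorem 4.1.** Suppose that $n$ demonstrations and $n$ levels witness $\operatorname{Pdim}(\Pi)\ge n$. Fix a skeleton and a cell from Lemma B.3. On this cell, every action is a polynomial in $\omega$ of degree at most $T$.

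Refine the cell by the signs of the $nT$ polynomials $y_t-y_t^*$. For either choice of $\ell$, each roll-out loss is then a polynomial of degree at most $2T$. Refine once more by comparing the $n$ losses with their levels. By the sign-pattern bound, these two refinements produce at most $\exp(Ck(\Lambda+\log n))$ pieces.

Combining this with (4) and Lemma B.3 gives

$$n\log2\le CkB\Lambda^4+Ck\Lambda\log n .$$

It follows that $n\le CkB\Lambda^4$. ∎

**Theorem 4.2.** For a class of $[0,4]$-valued functions of pseudo-dimension at most $D\ge1$, the expected largest deviation between empirical and population means is at most $C\sqrt{D/n}$ [12]. The expected excess loss of an empirical minimizer, up to error $1/n$, is at most twice this quantity plus $1/n$. Theorem 4.1 now gives the claim. ∎

**Trees without action splits.** If $q=0$, each block has a single itinerary, and Lemma B.3 is not needed. The same count gives $n\le Ck(\Lambda+\log n)$. The pseudo-dimension is then $O(k\Lambda)$, as stated in Section 5.
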